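# A Simple Proof of the (ℓ, k, U) Inequalities for Multi-echelon Lot-Sizing with Returns and Lost Sales

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note deals with the (ℓ, k, U) inequalities of Quezada, Gicquel and Kedad-Sidhoum for a three-echelon remanufacturing system in which the lost sales of each period lie between zero and the demand. Their validity is proved by a counting argument. A production plan is split into routes that start at the returns, and each part of the left-hand side is shown to cover the sales of one group of routes. The same argument handles all three echelons. It also gives tighter coefficients when production capacities are small.

**Keywords:** Lot-sizing · Remanufacturing · Lost sales · Valid inequalities · Flow decomposition

## 1 Introduction

A remanufacturer can only sell what its customers have first brought back. Returned products are taken apart, the usable parts are refurbished, and new products are assembled from them. Each step requires a setup, and demand that cannot be served on time is lost. What a setup can contribute to sales is therefore limited on two sides: by the returns that precede it and by the demand that follows it.

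Quezada, Gicquel and Kedad-Sidhoum [7] captured both limits in a family of cutting planes, the (ℓ, k, U) inequalities. Their main theorem [7, Proposition 1] states that these inequalities are valid. Its proof selects two special setup periods and distinguishes cases according to the setup pattern. It then bounds the output of disassembly through a yield-weighted combination of balance equations. The calculation is written out for the disassembly echelon, and the other two echelons are left to analogous arguments. We know of no other proof.

The contribution of this note is twofold. First, we prove the theorem in full without special periods, without analyzing the setup pattern and without the weighted combination. We follow each unit sold back to its return and ask when it was returned and when it was processed. The possible answers correspond to the terms of the inequality, at any of the three echelons. Second, we observe that this count takes production capacities into account at no extra cost.

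Section 2 reviews the earlier work on which we draw. Section 3 recalls the model, Sect. 4 contains the theorem and its proof, and Sect. 5 concludes.

## 2 Related Works

Loparic et al. [5] introduced the (k, U) inequalities for uncapacitated lot-sizing with sales. Quezada et al. [6] applied them to each echelon of a stochastic version of the system considered here. Cunha et al. [1] used cumulative returns to strengthen inequalities for a single-echelon remanufacturing problem, and also gave a multi-commodity reformulation of it. The model of Sect. 3 and the statements of Propositions 1 and 2 below come from [7].

The tool we use is classical. The decomposition of a flow into paths is found in Ford and Fulkerson [2], and a version for networks with gains in Goldberg et al. [3]. Zangwill [9] viewed multi-echelon lot-sizing as a network flow problem. Splitting production according to the demand it serves underlies the facility location formulation of Krarup and Bilde [4]. Closest in spirit is the work of Rardin and Wolsey [8], who relate valid inequalities for fixed-charge networks to flows disaggregated by destination.

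We claim no novelty for path decomposition. Our observation is that it makes the (ℓ, k, U) inequalities immediate once paths are grouped by origin as well as by destination. The elementary form of it that we need is proved in Sect. 4, so no external result is required.

## 3 Problem Description and Modeling

### 3.1 Production System

The periods are $\mathcal T=\{1,\dots,T\}$. Item $0$ is the used product and item $2I+1$ is the remanufactured product. Each contains $\alpha_i>0$ units of part $i$, for $i\in\mathcal I_r=\{1,\dots,I\}$. Item $i$ is this part before refurbishing, and item $i+I$ is the same part afterwards. Process $0$ is disassembly, process $i\in\mathcal I_r$ refurbishes part $i$, and process $I+1$ is reassembly.

In period $t$, the returns are $r^t\ge0$ and the demand is $d^t\ge 0$. A fraction $\pi_i^t\in[0,1]$ of the parts $i$ disassembled in period $t$ can be recovered. The best yield over an interval is denoted by
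$$\hat\pi_i^{a,b}=\max\{\pi_i^t:\ t\in\mathcal T,\ a\le t\le b\}.$$

### 3.2 Natural Formulation

The variables of period $t$ are the quantity $X_p^t$ and the setup $Y_p^t$ of each process $p$, the closing stock $S_j^t$ of each item $j$, the discarded quantities $Q_j^t$ and the lost sales $L^t$. Costs have no bearing on validity and are omitted. For all $t\in\mathcal T$, all $i\in\mathcal I_r$, all processes $p$ and all items $j$, a feasible plan satisfies

$$X_p^t\le M_p^tY_p^t, \tag{1}$$
$$S_0^{t-1}+r^t=S_0^t+X_0^t+Q_0^t, \tag{2}$$
$$S_i^{t-1}+\alpha_i\pi_i^tX_0^t=S_i^t+X_i^t+Q_i^t, \tag{3}$$
$$S_{i+I}^{t-1}+X_i^t=S_{i+I}^t+\alpha_iX_{I+1}^t, \tag{4}$$
$$S_{2I+1}^{t-1}+X_{I+1}^t=S_{2I+1}^t+(d^t-L^t), \tag{5}$$
$$S_j^0=0,\qquad X,S,Q\ge0,\qquad 0\le L^t\le d^t,\qquad Y_p^t\in\{0,1\}. \tag{6}$$

The constants $M_p^t\ge0$ may be arbitrary.

The bounds $Q\ge0$ and $L^t\le d^t$ are not displayed in the formulation of [7], but its proof uses both: the first to obtain its inequality (26), and the second to pass from its (29) to its (30). Without $L^t\le d^t$ the theorem would be false. Indeed, take $T=2$, no returns, $X=Y=Q=0$, $d=(1,1)$ and $L=(2,0)$. For $\ell=k=0$ and $U=\{2\}$, the inequalities of Sect. 4 would read $0\ge1$.

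### 3.3 Echelon Stock Reformulation

The inequalities are expressed in terms of the echelon stocks
$$E_{2I+1}^t=S_{2I+1}^t,\qquad E_{i+I}^t=S_{i+I}^t+\alpha_iE_{2I+1}^t,\qquad E_i^t=S_i^t+E_{i+I}^t\qquad(i\in\mathcal I_r). \tag{7}$$
This change of variables is invertible. It turns (1)–(6) into the echelon formulation (11)–(22) of [7], with the two bounds just discussed. An inequality is thus valid for one formulation exactly when it is valid for the other.

## 4 Single-Echelon (ℓ, k, U) Inequalities

**Proposition 1** ([7])**.** *Let $0\le\ell\le k\le T$, let $U\subseteq\{k+1,\dots,T\}$ have largest element $t^*$, and let $i\in\mathcal I_r$. Set*
$$\phi_i^t=\min\Big\{\sum_{\ell<\nu\le t}r^\nu\hat\pi_i^{\nu,t},\ \sum_{\nu\in U:\,\nu\ge t}d^\nu\Big\}.$$
*Every solution of (1)–(7) satisfies*

$$\hat\pi_i^{\ell,t^*}S_0^\ell+\alpha_i^{-1}E_i^k+\sum_{k<t\le t^*}\phi_i^tY_0^t\ \ge\ \sum_{t\in U}(d^t-L^t), \tag{8}$$
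$$\hat\pi_i^{\ell,t^*}S_0^\ell+\alpha_i^{-1}(E_i^\ell-E_{i+I}^\ell)+\alpha_i^{-1}E_{i+I}^k+\sum_{k<t\le t^*}\phi_i^tY_i^t\ \ge\ \sum_{t\in U}(d^t-L^t), \tag{9}$$
$$\hat\pi_i^{\ell,t^*}S_0^\ell+(\alpha_i^{-1}E_i^\ell-E_{2I+1}^\ell)+E_{2I+1}^k+\sum_{k<t\le t^*}\phi_i^tY_{I+1}^t\ \ge\ \sum_{t\in U}(d^t-L^t). \tag{10}$$

*Proof.* Part $i$ moves along the chain
$$\text{item }0\ \xrightarrow{\ \text{process }0\ }\ \text{item }i\ \xrightarrow{\ \text{process }i\ }\ \text{item }i+I\ \xrightarrow{\ \text{process }I+1\ }\ \text{item }2I+1.$$
Count items $i$ and $i+I$ in sets of $\alpha_i$, that is, divide (3) and (4) by $\alpha_i$. Fix a process $p$ of the chain. At the end of period $t$, let $A^t$ be the total stock of the chain's items before $p$, item $0$ excluded, and let $B^t$ be the total stock of its items after $p$. By (7), inequalities (8), (9) and (10) are the instances $p=0$, $p=i$ and $p=I+1$ of
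$$B^k+\big(\hat\pi_i^{\ell,t^*}S_0^\ell+A^\ell\big)+\sum_{k<t\le t^*}\phi_i^tY_p^t\ \ge\ \sum_{t\in U}(d^t-L^t). \tag{11}$$

*Splitting the plan into routes.* Read each of the equations (2)–(5) as a node, with its incoming arcs on the left and its outgoing arcs on the right. Stock arcs lead to the next period and process arcs to the next item, so the network is acyclic. Returns enter it, while sales, discards and final stocks leave it. All flows are non-negative. Each arc delivers what it carries, except that the disassembly arc of period $b$ delivers $\pi_i^b$ times what it carries.

A *route* is a path from a return to an exit. A route of weight $\lambda\ge0$ carries $\lambda$ up to and including its disassembly arc, if it has one, and $\pi_i^b\lambda$ afterwards, where $b$ is the period of that arc. Weights can be chosen so that the flow on every arc is the total carried by the routes using it.

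To see this, start each return $r^t$ as a path of weight $r^t$, and visit the nodes in topological order. At each node, extend every arriving path along the outgoing arcs, dividing its weight in proportion to their flows (arbitrarily if these are all zero). By induction the arriving paths deliver the inflow of the node, which equals its outflow. So each outgoing arc receives exactly its flow, and the totals on earlier arcs do not change.

*Counting the sales.* The right-hand side of (11) is the amount sold by the routes that end with a sale in $U$. Such a route is returned in some period $a$, disassembled in period $b$, handled by process $p$ in period $c$ and sold in period $u\in U$, where $a\le b\le c\le u\le t^*$. It sells $\pi_i^b\lambda$. We sort these routes into groups.

– *Routes with $c\le k$.* As $c\le k<u$, each lies in a stock after $p$ at the end of period $k$, and carries there what it sells. Together they sell at most $B^k$.

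– *Routes with $c>k$ and $a\le\ell$.* As $a\le\ell<c$, each lies in a stock before $p$ at the end of period $\ell$. A route in the stock of item $0$ has $\ell<b\le t^*$, so it sells at most $\hat\pi_i^{\ell,t^*}$ times what it carries there. A route in any other stock sells what it carries there. Together they sell at most $\hat\pi_i^{\ell,t^*}S_0^\ell+A^\ell$.

– *Routes with $c=t$ and $a>\ell$, for a given $t$ with $k<t\le t^*$.* Those returned in period $\nu$, where $\ell<\nu\le t$, have total weight at most $r^\nu$ and satisfy $\nu\le b\le t$, so they sell at most $r^\nu\hat\pi_i^{\nu,t}$. Those sold in period $\nu$, where $\nu\in U$ and $\nu\ge t$, sell at most $d^\nu$. Summing each bound over $\nu$ shows that the group sells at most $\phi_i^t$. If $Y_p^t=0$, then $X_p^t=0$ and the group sells nothing. It therefore sells at most $\phi_i^tY_p^t$.

Each route belongs to exactly one group, and adding the bounds gives (11). $\square$

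The count also accommodates capacities. All routes of the last kind with $c=t$ use the arc of process $p$ in period $t$. By (1), this arc delivers at most $C^tY_p^t$, where $C^t$ equals $\pi_i^tM_0^t$, $\alpha_i^{-1}M_i^t$ or $M_{I+1}^t$ for $p=0$, $i$ or $I+1$ respectively. Hence (8)–(10) remain valid with $\min\{\phi_i^t,C^t\}$ in place of $\phi_i^t$. This applies in particular when the constants $M_p^t$ are actual production capacities.

For completeness, we recall the comparison made in [7] with the (k, U) inequalities. In the notation of the proof, these are
$$B^k+\sum_{k<t\le t^*}\Big(\sum_{\nu\in U:\,\nu\ge t}d^\nu\Big)Y_p^t\ \ge\ \sum_{t\in U}(d^t-L^t). \tag{12}$$

**Proposition 2** ([7])**.** *A point of the linear relaxation of (1)–(7) that satisfies all inequalities (8)–(10) also satisfies all inequalities (12).*

*Proof.* As in [7], take $\ell=0$. Since $S_0^0=A^0=0$, $Y_p^t\ge0$ and $\phi_i^t\le\sum_{\nu\in U:\,\nu\ge t}d^\nu$, inequality (11) implies (12). $\square$

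## 5 Conclusion and Perspectives

We proved the (ℓ, k, U) inequalities by counting sales. A unit sold in $U$ had passed the chosen process by period $k$, or was already waiting upstream in period $\ell$, or was returned later and needed a setup after period $k$. The two sums in the coefficient of a setup bound the same units, grouped once by period of return and once by period of sale.

The count uses the setups of only one process at a time. Sorting the routes by the periods in which they pass several processes would lead to inequalities that link the echelons. Whether these would be useful in a branch-and-cut algorithm remains to be examined.
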